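# Spatial regret, recurrence, and the value of a single link

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial regret compares a distributed controller with an oracle that has additional communication links. It is minimized so that the controller emulates the oracle on localized disturbances. We ask when small regret certifies such emulation, and we answer this for finite-energy disturbances, $\mathcal H_2$-optimal oracles, and uniformly stable and regular plants on undirected graphs of bounded degree. We bound the local emulation errors in terms of the regret, the oracle's gain, and the graph Laplacian. On every graph we construct plants for which the resulting lower bound on the regret is sharp up to its constants. On infinite graphs, it follows that nonpositive regret implies emulation for all plants exactly when the graph is recurrent, and that the regret is nonnegative for all plants exactly when the graph is amenable. On a torus with $N$ nodes, a link of small $\mathcal H_2$ value $g$ forces a regret of order at least $g^2$ in dimension one and $e^{-C/g}$ in dimension two. In dimension three and above, the regret can be as small as $O(g/N)$. A fictitious output disturbance restores a guarantee on every graph.

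## I. Introduction

A distributed controller acts on delayed and partial information, and a designer needs to know what this restriction costs. Martinelli, Martin, Ferrari-Trecate, and Furieri [1], [2] proposed to measure the cost by *spatial regret*. This is the largest excess output energy of the controller over an oracle whose communication graph has extra links. Unlike the noncausal benchmarks of regret-optimal control [3], the oracle may differ from the real architecture by a single link. The aim is a controller that imitates the oracle on the localized disturbances for which that link matters.

The existing guarantee for this aim is well-posedness. On a finite graph, the regret against a norm-optimal oracle is nonnegative [1, Th. 1], and this holds for arbitrary nested controller classes [4, Lem. 2]. For an $\mathcal H_2$ oracle, the proofs average over impulses in all disturbance channels. If the extra links lower the optimal squared $\mathcal H_2$ norm by $g$, the same averaging gives a regret of order at least $g/N$ on $N$ nodes. This bound vanishes in large networks, which are the intended application.

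We therefore ask whether spatial regret still detects one useful link in a large network. The difficulty is that a controller can lower its regret without imitating the oracle. It can do slightly better on disturbances near the link and slightly worse on their neighbors, and repeat this trade until the loss is spread over the network. Whether this can succeed depends on the random walk on the graph.

***Contributions:*** We consider the energy regret $\operatorname{SpReg}_2$, $\mathcal H_2$ oracles, and uniformly stable and regular plants on undirected graphs of bounded degree (Assumption 1).

First, we prove an inequality that bounds the local emulation errors by the regret plus a Laplacian term weighted by the oracle's squared gain (Theorem 1). It bounds the optimal regret from below through the top eigenvalue of a discrete Schrödinger operator. On every graph, an explicit plant satisfies an upper bound of the same form (Theorem 2).

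Second, we classify infinite graphs (Theorem 3). On recurrent graphs, vanishing regret forces local emulation. On every transient graph, there is a plant for which a static decentralized controller beats the better-informed oracle on every nonzero finite-energy disturbance. Well-posedness holds for all plants exactly on amenable graphs.

Third, we find the least regret that one link of small value can cause on a finite torus (Theorem 4). On expanders, we show that the regret of a link of fixed value tends to zero throughout a neighborhood of the explicit plant (Theorem 5). We also modify the metric so that it certifies emulation on every graph (Proposition 1).

The closest idea comes from statistics. Brown [5] related the admissibility of estimators of a normal mean to recurrence of a diffusion, which explains why Stein's phenomenon begins in dimension three. Eaton [6] gave a criterion in terms of Markov chains. Theorem 3 is an analogue in which the walk runs on the plant's graph and the decision rules obey delay constraints. Our use of slowly varying weights parallels Blyth's method in that literature. We also borrow double-commutator localization [7], positive supersolutions [8], and the Combes–Thomas estimate [9] from spectral theory. The rates $g^2$ and $e^{-C/g}$ are those of weakly coupled bound states [10].

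In control, dimension thresholds are known for the coherence of consensus networks [11], where they arise from nearly marginal modes. The plants here have a uniform stability margin. Spatial decay of centralized optimal controllers is studied in [12], [13], which bound quadratic costs and do not treat spatial regret. To our knowledge, the dependence of spatial regret on recurrence and amenability has not been studied.

***Paper organization:*** Section II sets up the problem. Section III contains the general inequality, its converse, and the classification of infinite graphs. Section IV treats finite lattices and expanders, and Section V concludes. The longer proofs are in the Appendix.

***Notation:*** The graph $\mathcal G$ has a finite or countable node set $\mathcal V$, adjacency relation $i\sim j$ (for $i\ne j$), distance $l(i,j)$, and Laplacian $L$. Thus $\phi^\top L\phi=\sum_{\{i,j\}:i\sim j}(\phi_i-\phi_j)^2$. The unit vector at node $j$ is $\delta_j$. We write $\|\cdot\|$ for the unsquared $\ell_2$ norm and its induced norm, and $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_{\rm tr}$ for the Hilbert–Schmidt and trace norms. The top of the spectrum is $\lambda_{\max}$, and $\lambda_\pm:=\max(\pm\lambda,0)$.

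A transfer function $\mathbf X=\sum_tX_t\mathrm z^{-t}$ has real coefficients with blocks $X_t^{[i,j]}$. It is *stable* if it is causal and $\sum_t\|X_t\|<\infty$. We set
$$\langle\mathbf X,\mathbf Y\rangle:=\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{tr}(\mathbf X^*\mathbf Y)\,d\omega,\qquad \|\mathbf X\|_2^2:=\langle\mathbf X,\mathbf X\rangle,\qquad \|\mathbf X\|_\infty:=\sup_{|\mathrm z|=1}\|\mathbf X(\mathrm z)\|.$$

## II. Problem Formulation

Consider the plant
$$\begin{bmatrix}x_{t+1}\\ z_t\\ y_t\end{bmatrix}=\begin{bmatrix}A&B_1&B_2\\ C_1&D_{11}&D_{12}\\ C_2&D_{21}&D_{22}\end{bmatrix}\begin{bmatrix}x_t\\ w_t\\ u_t\end{bmatrix},\qquad x_0=0,\tag{1}$$
with $\mathbf P_{ab}:=C_a(\mathrm zI-A)^{-1}B_b+D_{ab}$. We take it to be network-structured on $\mathcal G$ in the sense of [1, Def. 1]. That is, all $(i,j)$ blocks vanish when $l(i,j)>1$, and $B_2,D_{12},D_{22}$ are block diagonal.

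**Assumption 1.** There are $\kappa\ge1$ and $\theta\in(0,1)$ such that:

1. $\mathcal G$ is undirected and connected. Its degrees and all local signal dimensions are at most $\kappa$, and each node has at least one disturbance channel.
2. The nine matrices in (1) have norm at most $\kappa$, and $\|A^t\|\le\kappa\theta^t$ for $t\ge0$.
3. On the unit circle, $\mathbf P_{12}^*\mathbf P_{12}\succeq\kappa^{-2}I$ and $\mathbf P_{21}\mathbf P_{21}^*\succeq\kappa^{-2}I$.

Item 3 is a uniform version of the usual rank conditions of $\mathcal H_2$ control. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(\kappa,\theta)$ and may change between occurrences.

We work with the Youla parameter. Following [1, Prop. 1], $\mathtt{NS}(\mathcal G)_{\rm stab}$ is the set of stable $\mathbf Q$ with $Q_t^{[i,j]}=0$ for $t<l(j,i)$. The oracle graph $\hat{\mathcal G}$ adds directed links to $\mathcal G$, and its path lengths $\hat l(j,i)$ define $\mathtt{NS}(\hat{\mathcal G})_{\rm stab}$. The maps $\Pi$ and $\hat\Pi$ set to zero the coefficients with $t<l(j,i)$ and $t<\hat l(j,i)$, respectively.

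A controller $\mathbf Q$ gives the closed loop $\mathbf F:=\mathbf P_{11}+\mathbf P_{12}\mathbf Q\mathbf P_{21}$ with output $z$. An oracle $\hat{\mathbf Q}$ gives $\hat{\mathbf F}$ and $\hat z$ in the same way. The regret and its optimal value are
$$\operatorname{SpReg}_2(\mathbf Q,\hat{\mathbf Q}):=\sup_{\|w\|=1}\big(\|z\|^2-\|\hat z\|^2\big),\qquad R:=\inf_{\mathbf Q\in\mathtt{NS}(\mathcal G)_{\rm stab}}\operatorname{SpReg}_2(\mathbf Q,\hat{\mathbf Q}).\tag{2}$$
The metric is *well-posed* if $R\ge0$.

**Definition 1.** An *$\mathcal H_2$ oracle* is a $\hat{\mathbf Q}\in\mathtt{NS}(\hat{\mathcal G})_{\rm stab}$ satisfying the normal equations
$$\hat\Pi\big(\mathbf P_{12}^*\hat{\mathbf F}\mathbf P_{21}^*\big)=0.\tag{3}$$

Equivalently, $\langle\hat{\mathbf F},\mathbf P_{12}\boldsymbol\Delta\mathbf P_{21}\rangle=0$ for every $\boldsymbol\Delta\in\mathtt{NS}(\hat{\mathcal G})_{\rm stab}$ with finitely many nonzero block columns.

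On a finite graph, (3) says that $\hat{\mathbf Q}$ minimizes $\|\hat{\mathbf F}\|_2$. Finite impulse responses are dense among stable maps. Hence the rational $\mathcal H_2$ oracle of [1] satisfies (3), and restricting (2) to rational $\mathbf Q$ does not change $R$. On an infinite graph the total cost is typically infinite, and (3) says that no change of finitely many columns has a negative cost increment.

We attach two quantities to each node $j$. With $\hat{\mathbf Q}_\perp:=\hat{\mathbf Q}-\Pi\hat{\mathbf Q}$, let
$$E_j:=\big\|(\mathbf F-\hat{\mathbf F})^{[:,j]}\big\|_2^2,\qquad V_j:=\big\|\hat{\mathbf Q}_\perp^{[:,j]}\big\|_2^2,\tag{4}$$
and put $E:=\operatorname{diag}(E_j)$ and $V:=\operatorname{diag}(V_j)$. The number $E_j$ is the *emulation error* for impulses at node $j$. The number $V_j$ measures how much the oracle uses sensor $j$ earlier than $\mathcal G$ allows. It does not depend on $\mathbf Q$, and $V=0$ exactly when $\hat{\mathbf Q}\in\mathtt{NS}(\mathcal G)_{\rm stab}$.

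On a finite graph, the *$\mathcal H_2$ value* of the extra links is $g:=\inf_{\mathbf Q\in\mathtt{NS}(\mathcal G)_{\rm stab}}\|\mathbf F\|_2^2-\|\hat{\mathbf F}\|_2^2$. By (3), $g=\inf_{\mathbf Q}\|\mathbf F-\hat{\mathbf F}\|_2^2$. Item 3 of Assumption 1 and the choice $\mathbf Q=\Pi\hat{\mathbf Q}$ then give
$$\kappa^{-4}\operatorname{tr}V\le g\le C\operatorname{tr}V.\tag{5}$$
Summing the regret bound over unit impulses in all channels gives, with $N:=|\mathcal V|$,
$$R\ge \frac{g}{\kappa N}.\tag{6}$$

Our goals are to bound $E_j$ in terms of the regret and to decide when (6) can be replaced by a bound independent of $N$.

## III. Main results

**Theorem 1.** *Let Assumption 1 hold, let $\hat{\mathbf Q}$ be an $\mathcal H_2$ oracle for any $\hat{\mathcal G}\supseteq\mathcal G$, and set $\gamma:=\|\hat{\mathbf F}\|_\infty$. For every $\mathbf Q\in\mathtt{NS}(\mathcal G)_{\rm stab}$, the regret $\lambda:=\operatorname{SpReg}_2(\mathbf Q,\hat{\mathbf Q})$ satisfies*
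$$E+V+\lambda_-I\ \preceq\ C\big(\lambda_+I+\gamma^2L\big).\tag{7}$$

The proof is in Appendix A.

For $\lambda>0$, minimizing the quadratic form on the right of (7) over $\phi$ with $\phi_j=1$ gives
$$E_j+V_j\le\frac{C}{\big[(\lambda I+\gamma^2L)^{-1}\big]_{jj}}.$$
Small regret therefore certifies emulation at node $j$ when the Green function of the graph at $j$ is large. On a finite graph, (6) and (7) also give
$$R\ge c\,\lambda_{\max}\big(V-C\gamma^2L\big).\tag{8}$$
Up to sign, the matrix in (8) is a Schrödinger operator whose potential is the oracle's use of its extra links.

**Remark 1.** Some plants do not need the Laplacian term. Suppose that $\mathcal G$ is finite, $y=x$, and $B_1$ is block diagonal. Then $\mathbf P_{21}=\mathrm z^{-1}\mathbf MB_1$ with $\mathbf M=(I-\mathrm z^{-1}A)^{-1}$, and both $\mathbf M$ and $\mathbf M^{-1}$ obey the delay constraints. If $\Phi$ is the projection onto node $j$, then
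$$(\mathbf F-\hat{\mathbf F})\Phi=\mathbf P_{12}\big[(\mathbf Q-\hat{\mathbf Q})\mathbf M\Phi\mathbf M^{-1}\big]\mathbf P_{21}.$$
This is orthogonal to $\hat{\mathbf F}$, so $E_j=\|\mathbf F\Phi\|_2^2-\|\hat{\mathbf F}\Phi\|_2^2\le\kappa\lambda$. The next construction avoids this case by correlating neighboring measurements.

### A. A matching plant on every graph

**Example 1.** Let $\mathcal G$ be undirected and connected, with degrees at most $\bar d$, and set $\rho:=1/(5\bar d)$. Define the symmetric matrix $S$ by $S_{ii}=(1-\rho^2\deg i)^{1/2}$, $S_{ij}=\rho$ for $i\sim j$, and zero otherwise. Its diagonal entries lie in $[0.97,1]$, and its off-diagonal row sums are at most $1/5$. Hence $\Sigma:=S^2$ satisfies
$$\Sigma_{ii}=1,\qquad \Sigma_{ij}\ge\rho\ \ (i\sim j),\qquad \sum_{j\ne i}|\Sigma_{ij}|\le\tfrac12,\qquad \tfrac12I\preceq\Sigma\preceq\tfrac32I.\tag{9}$$

Each node has a scalar disturbance and measures its own entry of $y_t=Sw_t$. Choose weights $v_o\in[0,1]$. For each $o$ with $v_o>0$, we require a node $b(o)$ at distance two from $o$. Node $i$ has an input $u^{ij}$ for each $j\sim i$, and node $b(o)$ has a further input $u^o$. The outputs are
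$$z^{ij}_{t+1}=y^j_t-u^{ij}_t,\qquad z^o_{t+1}=\sqrt{v_o}\,y^o_{t-1}-u^o_t.\tag{10}$$
Thus each node tries to cancel its neighbors' signals. Node $b(o)$ must also cancel a signal that reaches it one step too late. The oracle graph adds the links $(o,b(o))$.

To realize (10) in the form (1), store each $y^i$ and each input for one step at its own node. Store $y^o$ for a second step at a common neighbor of $o$ and $b(o)$. Then $A^2=0$, $\mathbf P_{12}=-\mathrm z^{-1}I$, $\mathbf P_{21}=S$, and $\mathbf P_{22}=0$. Assumption 1 holds with constants depending only on $\bar d$, and $\mathbf Q$ is the controller itself.

An $\mathcal H_2$ oracle is
$$u^{ij}_t=\Sigma_{ij}y^i_t,\qquad u^o_t=\sqrt{v_o}\,y^o_{t-1}.\tag{11}$$
Indeed, $\mathbf P_{12}^*\hat{\mathbf F}\mathbf P_{21}^*$ is a constant matrix. Its rows for the inputs $u^o$ vanish. Its row for $u^{ij}$ is $-(\delta_j-\Sigma_{ij}\delta_i)^\top\Sigma$, whose $i$th entry is zero. At lag zero, $\hat\Pi$ keeps only diagonal blocks, so (3) holds. For this oracle, $V=\operatorname{diag}(v_j)$ and $\gamma\le C$. ∎

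**Theorem 2.** *Consider Example 1 with the oracle (11). For every bounded diagonal matrix $W\preceq\rho^2L$, there is a static decentralized controller such that, for all finite-energy $w$,*
$$\|z\|^2-\|\hat z\|^2\le\sum_{t\ge0}y_t^\top(V-W)\,y_t.\tag{12}$$
*In particular, $R\le\frac32\mu_+-\frac12\mu_-$, where $\mu:=\lambda_{\max}(V-\rho^2L)$. If $\mathcal G$ is finite, then*
$$c\,\lambda_{\max}(V-CL)\ \le\ R\ \le\ \tfrac32\,\lambda_{\max}(V-\rho^2L),\tag{13}$$
*with $c$ and $C$ depending only on $\bar d$.*

*Proof.* Take $u^o=0$ and $u^{ij}=(\Sigma_{ij}+q_{ij})y^i$, where $q$ is bounded and $q_{ij}=-q_{ji}$. Then
$$(z^{ij}_{t+1})^2-(\hat z^{ij}_{t+1})^2=-2q_{ij}y^i_ty^j_t+(2\Sigma_{ij}q_{ij}+q_{ij}^2)(y^i_t)^2.$$
The cross terms cancel between $(i,j)$ and $(j,i)$. Therefore
$$\|z\|^2-\|\hat z\|^2=\sum_{t,i}\Big[v_i+\sum_{j\sim i}\big(2\Sigma_{ij}q_{ij}+q_{ij}^2\big)\Big](y^i_t)^2.\tag{14}$$
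So $q$ acts as a flow that moves regret between nodes at a quadratic cost.

To choose the flow, write $\rho^2L-W=aI-M$. For large $a$, the matrix $M$ has nonnegative entries and satisfies $0\preceq M\preceq aI$. Fix a node $k$ and $s>0$, and let
$$\psi:=(sI+\rho^2L-W)^{-1}\delta_k=\sum_{r\ge0}(a+s)^{-r-1}M^r\delta_k.$$
All entries of $\psi$ are positive, because $\mathcal G$ is connected. Since $(sI+\rho^2L-W)\psi\ge0$ entrywise,
$$\rho^2\sum_{j\sim i}\Big(\frac{\psi_j}{\psi_i}-1\Big)\le s-W_{ii}.$$
Put $h_{ij}:=(\psi_j-\psi_i)/(\psi_j+\psi_i)$. This is antisymmetric, lies in $[-1,1]$, and satisfies
$$(1+h_{ij})^2=\frac{4\psi_j^2}{(\psi_i+\psi_j)^2}\le\frac{\psi_j}{\psi_i}.$$
Let $s\downarrow0$ along a sequence on which every $h_{ij}$ converges. The limit satisfies $\rho^2\sum_{j\sim i}(2h_{ij}+h_{ij}^2)\le-W_{ii}$ for all $i$.

Now set $q_{ij}:=\rho^2h_{ij}/\Sigma_{ij}$. By (9), $q_{ij}^2\le\rho^2h_{ij}^2$, so (14) gives (12). The choice $W=V-\mu I$, together with (9), gives the upper bound on $R$. On a finite graph, testing with the constant vector shows $\mu\ge0$, and the lower bound in (13) is (8). ∎

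### B. Infinite networks

Let $\mathcal G$ be infinite and connected, with bounded degree. Define
$$\operatorname{cap}(j):=\inf\{\phi^\top L\phi:\ \phi_j=1,\ \phi\text{ finitely supported}\}.$$
We use two standard facts [14, Secs. 2 and 10].

- If the simple random walk on $\mathcal G$ is *recurrent*, then $\operatorname{cap}(j)=0$ for all $j$. If it is *transient*, then $\operatorname{cap}(j)>0$ for all $j$.
- The graph is *amenable*, meaning that finite sets can have an arbitrarily small ratio of boundary to volume, if and only if the bottom of the spectrum of $L$ is zero.

The lattices $\mathbb Z$ and $\mathbb Z^2$ are recurrent. The lattices $\mathbb Z^d$ with $d\ge3$ are transient and amenable. Regular trees of degree at least three are nonamenable.

**Theorem 3.** *Let $\mathcal G$ be infinite, undirected, and connected, with bounded degree. In (a) and (c), the plant is any plant satisfying Assumption 1, and $\hat{\mathbf Q}$ is any $\mathcal H_2$ oracle.*

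*(a) Suppose that $\mathcal G$ is recurrent. Then every $\mathbf Q\in\mathtt{NS}(\mathcal G)_{\rm stab}$ other than $\hat{\mathbf Q}$ has positive regret. Along any sequence of controllers whose regret tends to zero, $E_j\to0$ for each $j$. If $\hat{\mathbf Q}\notin\mathtt{NS}(\mathcal G)_{\rm stab}$, then $R>0$.*

*(b) Suppose that $\mathcal G$ is transient. Take Example 1 with a single, sufficiently small weight $v_o>0$, so that $\hat{\mathbf Q}\notin\mathtt{NS}(\mathcal G)_{\rm stab}$. Then some static decentralized controller satisfies $\|z\|<\|\hat z\|$ for every nonzero finite-energy disturbance.*

*(c) If $\mathcal G$ is amenable, then $R\ge0$.*

*(d) If $\mathcal G$ is nonamenable, then $R<0$ in Example 1 whenever $\sup_jv_j$ is sufficiently small.*

*Proof.* (a) Given $j$ and $\epsilon>0$, choose a finitely supported $\phi$ with $\phi_j=1$ and $C\gamma^2\phi^\top L\phi\le\epsilon$. By (7), every controller satisfies
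$$E_j+V_j\le C\|\phi\|^2\lambda_++\epsilon.$$
This proves the claim on sequences. If $\lambda\le0$, it gives $E=0$, and then $\mathbf Q=\hat{\mathbf Q}$ by item 3 of Assumption 1. If $V_j>0$, the choice $\epsilon=V_j/2$ gives $R\ge V_j/(2C\|\phi\|^2)$.

(b) By definition, $\operatorname{cap}(j)\,\delta_j\delta_j^\top\preceq L$. Choose $p_j>0$ with $\sum_jp_j=1$. Then $W:=\rho^2\operatorname{diag}(p_j\operatorname{cap}(j))\preceq\rho^2L$. If $v_o<W_{oo}$, every diagonal entry of $V-W$ is negative. The claim follows from (12), since $S$ is invertible.

(c) If $\lambda<0$, then (7) gives $\lambda_-I\preceq C\gamma^2L$. This is impossible on an amenable graph.

(d) Here $L\succeq\beta I$ for some $\beta>0$. If $\sup_jv_j<\rho^2\beta$, then $\mu<0$ in Theorem 2. ∎

### C. Restoring emulation on every graph

The flow in (14) exploits the fact that different outputs can have the same energy. A small change to the performance output prevents this. Add a fictitious disturbance $\eta$, and replace $z$ by $z+\epsilon\eta$ with $\epsilon>0$. This preserves the network structure and the normal equations (3). On finite graphs, the convex synthesis of [1, Th. 2] therefore still applies.

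**Proposition 1.** *Let $\mathbf F$ and $\hat{\mathbf F}$ be stable closed loops with regret $\lambda$, and let $\gamma=\|\hat{\mathbf F}\|_\infty$. Their regret $\lambda^\epsilon$ for the disturbance $(w,\eta)$ satisfies*
$$\big(\sqrt{\gamma^2+\epsilon^2}-\gamma\big)\|\mathbf F-\hat{\mathbf F}\|_\infty\le\lambda^\epsilon\le\lambda_++\epsilon\|\mathbf F-\hat{\mathbf F}\|_\infty.$$

*Proof.* The new energy gap is $\|z\|^2-\|\hat z\|^2+2\epsilon\sum_t\eta_t^\top(z_t-\hat z_t)$. The upper bound follows from $2\|w\|\|\eta\|\le1$.

For the lower bound we may assume $\mathbf F\ne\hat{\mathbf F}$. Take a unit $w$ with $r:=\|z-\hat z\|>0$, and note that $\|z\|^2-\|\hat z\|^2\ge-2\gamma r$. For $a^2+b^2=1$, the unit disturbance $(aw,\,b(z-\hat z)/r)$ has gap at least $r(2\epsilon ab-2\gamma a^2)$. The maximum over $(a,b)$ is $r(\sqrt{\gamma^2+\epsilon^2}-\gamma)$. Now take the supremum over $w$. ∎

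The modified metric thus controls the trajectory mismatch, which is the design objective in [15] and, for peak norms, in [1, Prop. 2].

## IV. Scaling in finite networks

### A. One extra link on a lattice

**Theorem 4.** *Let $\mathcal G$ be the torus $\mathbb Z_n^d$, with $n\ge5$ and $N=n^d$, and let $\hat{\mathcal G}$ add one directed link. Every plant satisfying Assumption 1 has a unique $\mathcal H_2$ oracle, and $\gamma\le C$. There is $g_0>0$, depending only on $(\kappa,\theta)$, such that $0<g\le g_0$ implies*
$$R\ \ge\ c\cdot\begin{cases}g/N+g^2,&d=1,\\ g/N+e^{-C/g},&d=2,\\ g/N,&d\ge3.\end{cases}\tag{15}$$
*For Example 1 with a single nonzero weight and $g\le g_0$, the reverse inequalities hold with other positive constants in place of $c$ and $C$, depending only on $d$.*

The proof is in Appendix B. On rings and planar grids, a link of given value remains visible to the metric at every network size. From dimension three on, the averaging bound (6) cannot be improved in general.

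**Remark 2.** A regret of order $g/N$ requires a global redesign. Suppose that $\mathcal G$ is finite and that $\mathbf Q$ differs from $\hat{\mathbf Q}$ in only $k$ block rows. At each frequency, the form $\boldsymbol\Psi:=\mathbf F^*\mathbf F-\hat{\mathbf F}^*\hat{\mathbf F}$ vanishes on $\ker(\mathbf F-\hat{\mathbf F})$. It therefore has at most $\kappa k$ positive eigenvalues. Each is at most $\lambda$, because $\lambda=\sup_\omega\lambda_{\max}(\boldsymbol\Psi)$ [1, Lem. 1]. Integrating the trace gives $k\ge g/(\kappa\lambda)$ when $g>0$.

For the example in Theorem 4 with $d\ge3$, every controller with regret at most $2R$ thus departs from the oracle at $cN$ or more nodes. The $\mathcal H_2$-optimal distributed controller departs from it only at $b(o)$, since the $\mathcal H_2$ cost in (10) separates over inputs.

### B. Perturbed plants on expanders

The identity (14) uses an exact cancellation. On expanders, the vanishing of the regret survives small perturbations that destroy this cancellation.

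**Theorem 5.** *For all $\bar d$ and $\beta>0$, there are $v,\varepsilon,c,C>0$ with the following property. Let $\mathcal G$ be undirected with $N$ nodes and degrees at most $\bar d$, and let the second smallest eigenvalue of $L$ be at least $\beta$. Take Example 1 with a single nonzero weight $v_o=v$. Perturb each entry of its state-space matrices by at most $\varepsilon$, keeping the dimensions and the network structure. Then the perturbed plant has an $\mathcal H_2$ oracle on the same $\hat{\mathcal G}$, and*
$$g\ge c,\qquad R\le CN^{-1/3}.$$

The proof is in Appendix C. We have not optimized the exponent.

## V. Conclusion

For $\mathcal H_2$ oracles and plants satisfying Assumption 1, the graph Laplacian determines what spatial regret can guarantee. Recurrence is the exact condition under which nonpositive regret always implies emulation. Amenability is the exact condition under which the metric is always well-posed. In finite networks of dimension three or more, a regret-optimal design may spread the cost of a missing link across the network. A fictitious output disturbance rules this out.

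The negative results are existence statements, and Remark 1 shows that they do not apply to every plant. It remains open to characterize which plants on a given transient graph allow the regret to be spread. We have not treated directed plant graphs, $\mathcal H_\infty$ or $\mathcal L_1$ oracles, or $\operatorname{SpReg}_\infty$.

## Appendix

### A. Proof of Theorem 1

All operators in (7) are bounded, so it suffices to test it on a finitely supported $\phi:\mathcal V\to\mathbb R$. Put $\mathcal E:=\phi^\top L\phi$. On each signal space, let $\Phi$ multiply the components at node $j$ by $\phi_j$. Write $\partial M:=M\Phi-\Phi M$ and $\mathbf P:=\mathbf P_{21}$.

**Lemma 1.** *The quantities $a:=\sup_\omega\|\partial\mathbf P\|_{\rm HS}$ and $b:=\sup_\omega\|\partial^2\mathbf P\|_{\rm tr}$ satisfy $a^2+b\le C\mathcal E$.*

*Proof.* Call $M$ *regular* if $\|M\|\le C$, $\|\partial M\|_{\rm HS}^2\le C\mathcal E$, and $\|\partial^2M\|_{\rm tr}\le C\mathcal E$. We have $(\partial^kM)^{[i,j]}=(\phi_j-\phi_i)^kM^{[i,j]}$. Summing over blocks shows that $A,B_1,C_2,D_{21}$ are regular.

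Sums of regular operators are regular. So are products, by the inequality $\|XY\|_{\rm tr}\le\|X\|_{\rm HS}\|Y\|_{\rm HS}$ and the identities
$$\partial(MM')=(\partial M)M'+M\partial M',$$
$$\partial^2(MM')=(\partial^2M)M'+2(\partial M)(\partial M')+M\partial^2M'.$$
For $|\mathrm z|=1$, the resolvent $G:=(\mathrm zI-A)^{-1}$ has norm at most $\kappa/(1-\theta)$. It satisfies
$$\partial G=G(\partial A)G,\qquad \partial^2G=G(\partial^2A)G+2G(\partial A)G(\partial A)G.$$
Thus $G$ is regular uniformly in $\mathrm z$, and so is $\mathbf P=C_2GB_1+D_{21}$. ∎

Define
$$\boldsymbol\Delta:=\mathbf Q-\hat{\mathbf Q},\qquad \mathbf Y:=\mathbf P_{12}\boldsymbol\Delta,\qquad \mathbf D:=\mathbf Y\mathbf P=\mathbf F-\hat{\mathbf F},\qquad x:=\|\mathbf D\Phi\|_2,$$
so that $x^2=\phi^\top E\phi$. Let $\bar\gamma:=(\gamma^2+\lambda_+)^{1/2}$. By (2), $\|\mathbf F\|_\infty\le\bar\gamma$.

Item 3 of Assumption 1 gives $\|\mathbf Y\|_\infty\le\kappa\|\mathbf D\|_\infty\le2\kappa\bar\gamma$. Since $\mathbf Y\Phi\mathbf P=\mathbf D\Phi-\mathbf Y\partial\mathbf P$, it also gives
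$$\|\mathbf Y\Phi\|_2\le\kappa\|\mathbf Y\Phi\mathbf P\|_2\le\kappa(x+2\kappa\bar\gamma a).\tag{16}$$

Apply (2) to a unit impulse in each disturbance channel, and sum with weights $\phi_j^2$. With the trace taken on the disturbance space, we get
$$\lambda\operatorname{tr}\Phi^2\ \ge\ \|\mathbf F\Phi\|_2^2-\|\hat{\mathbf F}\Phi\|_2^2=x^2+2\langle\hat{\mathbf F},\mathbf D\Phi^2\rangle.\tag{17}$$

The identity $\mathbf P\Phi^2=\Phi^2\mathbf P+2\Phi\,\partial\mathbf P+\partial^2\mathbf P$ yields
$$\mathbf D\Phi^2=\mathbf P_{12}(\boldsymbol\Delta\Phi^2)\mathbf P+2\mathbf Y\Phi\,\partial\mathbf P+\mathbf Y\partial^2\mathbf P.$$
The map $\boldsymbol\Delta\Phi^2$ belongs to $\mathtt{NS}(\hat{\mathcal G})_{\rm stab}$ and has finitely many nonzero block columns. By (3), the first term is orthogonal to $\hat{\mathbf F}$. Using (16) on the second term, we obtain
$$2\big|\langle\hat{\mathbf F},\mathbf D\Phi^2\rangle\big|\le4\kappa\bar\gamma a(x+2\kappa\bar\gamma a)+4\kappa\bar\gamma^2b\le\tfrac12x^2+\bar\gamma^2(16\kappa^2a^2+4\kappa b).$$

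Insert this in (17). Lemma 1 and the bounds $\|\phi\|^2\le\operatorname{tr}\Phi^2\le\kappa\|\phi\|^2$ give
$$x^2+2\lambda_-\|\phi\|^2\le2\kappa\lambda_+\|\phi\|^2+C\bar\gamma^2\mathcal E.\tag{18}$$

Next, $\boldsymbol\Delta-\Pi\boldsymbol\Delta=-\hat{\mathbf Q}_\perp$, because $\Pi\mathbf Q=\mathbf Q$. Item 3 of Assumption 1 and (16) then give
$$\phi^\top V\phi=\|\hat{\mathbf Q}_\perp\Phi\|_2^2\le\|\boldsymbol\Delta\Phi\|_2^2\le\kappa^2\|\mathbf Y\Phi\|_2^2\le C(x^2+\bar\gamma^2\mathcal E).\tag{19}$$

Finally, $L\preceq2\kappa I$ implies $\bar\gamma^2\mathcal E\le\gamma^2\mathcal E+2\kappa\lambda_+\|\phi\|^2$. Combining this with (18) and (19) proves (7). ∎

### B. Proof of Theorem 4

Since $2d\le\kappa$, the constants may depend on $d$. Call a possibly noncausal $\mathbf X$ *localized* if $\|X_t^{[i,j]}\|\le Ce^{-c(|t|+l(i,j))}$.

**Lemma 2.** *On the torus, under Assumption 1, the $\mathcal H_2$ oracle exists, is unique, and is localized. Moreover, $\gamma\le C$.*

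*Proof.* The lag-$t$ coefficient of $\mathbf P_{ab}$ has norm at most $C\theta^t$, and its blocks vanish for $l(i,j)>t+1$. So $\mathbf P_{ab}$ is localized. Balls of radius $r$ have at most $(2r+1)^d$ nodes. Hence products and adjoints of localized maps are localized, and localized maps have $\|\cdot\|_\infty\le C$ by the Schur test.

Consider the Hilbert space of square-summable block arrays indexed by $\alpha=(i,j,t)$ with $t\ge\hat l(j,i)$. On this space, (3) reads $\mathcal H\hat{\mathbf Q}=\mathbf B$, where
$$\mathcal H\mathbf X:=\hat\Pi(\mathbf P_{12}^*\mathbf P_{12}\mathbf X\mathbf P_{21}\mathbf P_{21}^*),\qquad \mathbf B:=-\hat\Pi(\mathbf P_{12}^*\mathbf P_{11}\mathbf P_{21}^*).\tag{20}$$
Since $\mathcal H\succeq\kappa^{-4}I$, there is a unique solution.

Give the index set the metric $\varrho(\alpha,\alpha'):=l(i,i')+l(j,j')+|t-t'|$. Its balls grow polynomially, uniformly in $n$, and $\|\mathcal H(\alpha,\alpha')\|\le Ce^{-c\varrho(\alpha,\alpha')}$. Let $f$ be any bounded 1-Lipschitz function on the index set. For a small $\zeta>0$ depending only on $(\kappa,\theta)$, the Schur test gives
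$$\|e^{\zeta f}\mathcal He^{-\zeta f}-\mathcal H\|\le\sup_\alpha\sum_{\alpha'}Ce^{-c\varrho(\alpha,\alpha')}\big(e^{\zeta\varrho(\alpha,\alpha')}-1\big)\le\tfrac12\kappa^{-4}.$$
Thus $\|e^{\zeta f}\mathcal H^{-1}e^{-\zeta f}\|\le2\kappa^4$. Taking $f=\min\{\varrho(\cdot,\alpha'),\varrho(\alpha,\alpha')\}$ yields
$$\|\mathcal H^{-1}(\alpha,\alpha')\|\le2\kappa^4e^{-\zeta\varrho(\alpha,\alpha')}.$$
The array $\mathbf B$ is localized, and $t+l(i,j)$ is 1-Lipschitz for $\varrho$. Therefore $\hat{\mathbf Q}=\mathcal H^{-1}\mathbf B$ is localized, and in particular stable. Then $\hat{\mathbf F}$ is localized too, so $\gamma\le C$. ∎

**Lower bounds.** The term $g/N$ comes from (6), so it remains to obtain the second terms for $d=1,2$.

Let $o$ be the tail of the extra link. A nonzero coefficient of $\hat{\mathbf Q}_\perp$ has $\hat l(j,i)\le t<l(j,i)$. A shortest path from $j$ to $i$ in $\hat{\mathcal G}$ must then use the link, and so
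$$t>l(j,o).\tag{21}$$
Lemma 2 now gives $\sum_{j:\,l(j,o)>s}V_j\le Ce^{-cs}$. By (5), this tail is at most $\frac12\operatorname{tr}V$ when $s\ge1/g$ and $g_0$ is small. For every $\phi$ equal to one on the ball of radius $s$ around $o$, Theorem 1 then gives
$$cg\le R\|\phi\|^2+\phi^\top L\phi.\tag{22}$$

We take $\phi_j$ to be a function of $k=l(j,o)$. Let $K\ge1$ be a large constant.

*Case $d=1$.* Set $s=\lceil K/g\rceil$. Let $\phi$ decrease linearly from one at $k=s$ to zero at $k=2s$. Then $\phi^\top L\phi\le2/s$ and $\|\phi\|^2\le4s$. For large $K$, (22) gives $R\ge cg/s\ge cg^2$.

*Case $d=2$.* Set $s=\lceil e^{K/g}\rceil$. Let $\phi=2-\log k/\log s$ for $s\le k\le s^2$, and $\phi=0$ beyond. At most $Ck$ edges join the spheres of radii $k$ and $k+1$. Hence
$$\phi^\top L\phi\le\sum_{k=s}^{s^2}\frac{Ck}{(k\log s)^2}\le\frac C{\log s}\le\frac{Cg}K,\qquad \|\phi\|^2\le Cs^4.$$
For large $K$, (22) gives $R\ge cg\,s^{-4}\ge ce^{-C/g}$.

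**Upper bounds.** In Example 1, let $V=v\,\delta_o\delta_o^\top$. By (5), $v$ is comparable to $g$. By (13), it suffices to bound $\mu=\lambda_{\max}(V-\rho^2L)$, which is at least $v/N>0$.

The eigenvalue equation and Fourier diagonalization of $L$ give
$$\frac1v=\big[(\mu I+\rho^2L)^{-1}\big]_{oo}=\frac1N\sum_k\frac1{\mu+4\rho^2\sum_{r=1}^d\sin^2(\pi k_r/n)},$$
where $k$ ranges over the integer points of $(-n/2,n/2]^d$. Use $|\sin(\pi k_r/n)|\ge2|k_r|/n$. Then compare each term with $k\ne0$ to an integral over the cube of side $1/n$ centered at $k/n$. This gives
$$\frac1v\le\frac1{N\mu}+C\,\Gamma_d(\mu),\qquad \Gamma_d(\mu):=\int_{[-1,1]^d}\frac{dx}{\mu+\|x\|^2}.$$
So either $\mu\le2v/N$ or $\Gamma_d(\mu)\ge c/v$. We have
$$\Gamma_1(\mu)\le\pi\mu^{-1/2},\qquad \Gamma_2(\mu)\le\pi\log(1+2/\mu),\qquad \Gamma_d(\mu)\le C\quad(d\ge3).$$
The second alternative therefore gives $\mu\le Cv^2$ for $d=1$ and $\mu\le Ce^{-c/v}$ for $d=2$. For $d\ge3$ and small $v$, it cannot occur. ∎

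### C. Proof of Theorem 5

Here the constants depend on $\bar d$ and $\beta$ only. Put $\tau:=\sqrt v$ and $\varepsilon:=\tau^2$, where $\tau$ is small and is fixed at the end. A superscript $0$ refers to the unperturbed plant.

**Step 1: the perturbed oracle.** For a matrix $M$, let $\|M\|_{\rm S}$ be the largest of its absolute row sums and absolute column sums. For a transfer function, set
$$\|\mathbf X\|_{\rm S}:=\sum_{t\in\mathbb Z}(2\bar d)^{|t|}\|X_t\|_{\rm S}.$$
This norm is submultiplicative, is invariant under adjoints, and dominates $\|\cdot\|_\infty$. Setting coefficients to zero does not increase it.

Since $(A^0)^2=0$, a Neumann series gives $\|(\mathrm zI-A)^{-1}\|_{\rm S}\le C$ and $\|\mathbf P_{ab}-\mathbf P_{ab}^0\|_{\rm S}\le C\varepsilon$. In particular, Assumption 1 persists.

The unperturbed operator in (20) is $\mathcal H^0\mathbf X=\hat\Pi(\mathbf X\Sigma)$. By (9), it is within $1/2$ of the identity on the range of $\hat\Pi$, in the norm induced by $\|\cdot\|_{\rm S}$. Hence $\mathcal H$ is invertible for small $\varepsilon$, the oracle exists, and
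$$\|\hat{\mathbf Q}-\hat{\mathbf Q}^0\|_{\rm S}+\|\hat{\mathbf F}-\hat{\mathbf F}^0\|_{\rm S}\le C\varepsilon.$$
It follows that $V_o\ge\tau^2/4$, so $g\ge c\tau^2$ by (5). It also follows that $\|\hat{\mathbf Q}_\perp\|_{\rm S}\le C\tau$.

Write $|\mathbf X|:=\sum_t|X_t|$, with entrywise absolute values. The argument for (21) applies on any graph. It shows that column $j$ of $|\hat{\mathbf Q}_\perp|$ sums to at most $C\tau(2\bar d)^{-l(j,o)}$. At most $\bar d^{\,k}$ nodes lie at distance $k$ from $o$. Therefore the sum of all entries of $|\hat{\mathbf Q}_\perp|$ is at most $C\tau$.

**Step 2: a diagonal bound on the regret.** Let $f\in\mathbb R^N$ satisfy $0\le f_i\le\sqrt\tau$. Let $Q_f$ be the static map with $u^o=0$ and $u^{ij}=q_{ij}y^i$, where
$$q_{ij}:=\frac{f_j-f_i}{4\bar d\,\Sigma_{ij}}.$$
Then $|Q_f|\le\bar Q_f$ entrywise, where $\bar Q_f$ has $2(f_i+f_j)$ in place of $q_{ij}$. Note that $\bar Q_f$ is linear in $f$.

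Use the controller $\mathbf Q:=\Pi\hat{\mathbf Q}+Q_f$. Put $\boldsymbol\Delta:=Q_f-\hat{\mathbf Q}_\perp$ and $\mathbf D:=\mathbf P_{12}\boldsymbol\Delta\mathbf P_{21}$. With $\boldsymbol\Psi=\mathbf F^*\mathbf F-\hat{\mathbf F}^*\hat{\mathbf F}$, we have
$$S^{-1}\boldsymbol\Psi S^{-1}=\mathbf U\boldsymbol\Delta\mathbf Z+(\mathbf U\boldsymbol\Delta\mathbf Z)^*,$$
where $\mathbf U:=S^{-1}(\hat{\mathbf F}+\frac12\mathbf D)^*\mathbf P_{12}$ and $\mathbf Z:=\mathbf P_{21}S^{-1}$.

Let $\mathbf U^0:=S^{-1}(\hat{\mathbf F}^0)^*\mathbf P_{12}^0$. The part of (14) that is linear in $q$ gives
$$\mathbf U^0Q_f+(\mathbf U^0Q_f)^*=-\tfrac1{2\bar d}\operatorname{diag}(Lf).$$
The remainder is
$$\mathbf U\boldsymbol\Delta\mathbf Z-\mathbf U^0Q_f=(\mathbf U-\mathbf U^0)Q_f\mathbf Z+\mathbf U^0Q_f(\mathbf Z-I)-\mathbf U\hat{\mathbf Q}_\perp\mathbf Z.$$

Since $\|S^{-1}\|_{\rm S}\le2$, Step 1 gives $\|\mathbf Z-I\|_{\rm S}\le C\varepsilon$. Also $|\boldsymbol\Delta|\le\bar Q_{\sqrt\tau\mathbf 1}+|\hat{\mathbf Q}_\perp|$, where $\mathbf 1$ is the vector of ones. Together with Step 1, this gives $|\mathbf U-\mathbf U^0|\le\bar U$ for a nonnegative matrix $\bar U$ that is independent of $f$ and satisfies $\|\bar U\|_{\rm S}\le C\sqrt\tau$.

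For a square matrix $M$, let $\sigma(M):=(M+M^\top)\mathbf 1$. If $|\mathbf X|\le M$ entrywise, diagonal dominance gives $\mathbf X+\mathbf X^*\preceq\operatorname{diag}\sigma(M)$ on the unit circle. Define a nonnegative matrix $K$ and a nonnegative vector $\xi$, both independent of $f$, by
$$Kf:=\sigma\big(\bar U\bar Q_f|\mathbf Z|+|\mathbf U^0|\,\bar Q_f\,|\mathbf Z-I|\big),\qquad \xi:=\sigma\big((|\mathbf U^0|+\bar U)\,|\hat{\mathbf Q}_\perp|\,|\mathbf Z|\big).$$
The bounds above give $\|K\|_{\rm S}\le C\sqrt\tau$ and $\|\xi\|_1\le C\tau$. With $T:=I-L/(2\bar d)+K$, we have shown that
$$S^{-1}\boldsymbol\Psi S^{-1}\preceq\operatorname{diag}\big((T-I)f+\xi\big).\tag{23}$$

**Step 3: choice of $f$.** Put $\alpha:=\beta/(2\bar d)\le1$, and take $\tau$ small enough that $\|K\|_{\rm S}\le\alpha/6$. The matrix $I-L/(2\bar d)$ is doubly stochastic and has norm at most $1-\alpha$ on $\mathbf 1^\perp$. Thus $T$ has nonnegative entries, and
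$$\|Tx\|_1\le(1+\alpha/6)\|x\|_1,\qquad \|Tx\|\le(1-\alpha/2)\|x\|+\|x\|_1/\sqrt N.$$
Iterating these bounds gives
$$\|T^k\xi\|\le\|\xi\|_1\Big[(1-\alpha/2)^k+\frac{2(1+\alpha/6)^k}{\alpha\sqrt N}\Big].$$

Set $k_*:=\lceil\alpha^{-1}\log N\rceil$ and $f:=\sum_{k<k_*}T^k\xi\ge0$. For $k\le k_*$, the second term in the brackets is at most $CN^{-1/3}$. Hence
$$\max_if_i\le C\tau\big(1+k_*N^{-1/3}\big)\le C\tau.$$
Now fix $\tau$ so small that this is at most $\sqrt\tau$, as Step 2 requires.

We have $(T-I)f+\xi=T^{k_*}\xi$, and $\|T^{k_*}\xi\|\le CN^{-1/3}$. By (23) and (9), $\boldsymbol\Psi\preceq CN^{-1/3}I$ at every frequency. Parseval's identity then gives $R\le CN^{-1/3}$. ∎
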